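# Discrete-time Concurrent Learning without Matrix Inversion: Finite-time Convergence with One Auxiliary Scalar

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how much internal memory a discrete-time concurrent learning law needs in order to converge exactly in finitely many steps. The laws considered may depend on time. They see the current estimate and a fixed, full-rank memory stack only through the usual replay term, the gradient of the recorded squared error. With one replay per step and no auxiliary state, no almost everywhere differentiable law converges in finite time for all stacks within given eigenvalue bounds. One auxiliary real number is shown to be enough, whatever the number $N$ of basis functions. Given the eigenvalue bounds, a periodic Lipschitz law reaches the least-squares parameters from every initial state in $O(N^5\log 2N)$ steps per state component, in exact arithmetic. A second replay per step can replace the scalar, which gives a memoryless law. The construction settles the existence question and is not intended to compete numerically with conjugate gradients.

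**Index Terms**—Finite-time concurrent learning (FTCL), nonlinear discrete-time systems, estimator memory.

## I. Introduction

Concurrent learning identifies unknown dynamics by replaying recorded samples. It replaces persistence of excitation by a rank condition on a memory stack, and gives asymptotic convergence in continuous time [2] and in discrete time [3]. Its updates are cheap, and the parameter estimate is the only state of the law. Finite-time estimators such as [4], [5] give exact convergence, but they propagate matrix-valued states.

Tatari, Panayiotou and Polycarpou [1] sought both advantages in discrete time. They proposed two memoryless, inversion-free laws and stated that these converge exactly for an interval of learning rates. It is shown below that no almost everywhere differentiable memoryless law has this property. The question behind [1] therefore remains: what is the least that must be added to concurrent learning to make it converge in finite time?

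On a fixed stack, this is a question about finite termination on a quadratic function of $N$ variables. Conjugate gradients [6] terminate in $N$ iterations, but store at least one more vector of length $N$. Gradient methods with closed-form step sizes terminate for $N=2$ [7] and $N=3$ [8]. The closest general result comes from algebraic complexity. Combining the register simulation of Ben-Or and Cleve [9] with Csanky's determinant algorithm [10] gives a solver with several scalar registers and $N^{O(\log N)}$ steps. We know of no earlier method that uses a bounded number of auxiliary scalars and polynomially many steps.

The contributions are as follows.

1. For a fixed stack with known eigenvalue bounds, a periodic Lipschitz law with one replay per step and **one** auxiliary scalar is fixed-time stable. Its settling time is polynomial in $N$ and independent of the conditioning of the stack. With two replays per step, no auxiliary state is needed.
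2. With one replay and no auxiliary state, this is impossible. The threshold is thus found exactly for time-varying, locally Lipschitz replay laws.
3. Two features of the construction are needed for any amount of memory. A single-replay law that is differentiable at its equilibrium cannot be fixed-time stable for all admissible stacks. For $N\ge5$, a law that moves only along the gradient, with a gain given by radicals, almost never terminates.

The construction uses the estimate as its own workspace. The idea of computing in occupied memory and then restoring it comes from catalytic computation [9], [11]. Other borrowed tools are the trace formula for the characteristic polynomial [10], truncated exponentials with interpolation [12], polynomial extrapolation [13], and reflections around the solution of a linear system [14]. The new difficulty is that the workspace can be read only through the unknown matrix that is to be inverted.

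*Notation:* $\|\cdot\|$ is the Euclidean or induced norm, $e_i$ is the $i$th coordinate vector, and $\operatorname{adj}$ is the adjugate. Subscripts that are index sets select subvectors and submatrices. Constants in $O(\cdot)$ are absolute.

## II. Problem Formulation and Preliminaries

### A. Preliminaries

**Definition 1.** The system $X(k+1)=\Phi_k(X(k))$ is *fixed-time stable with settling time $K$* if there is a constant $C$ such that, for every initial time $k_0$ and every initial state, $\|X(k)\|\le C\|X(k_0)\|$ for $k\ge k_0$ and $X(k)=0$ for $k\ge k_0+K$.

**Fact 1.** A map that is positively homogeneous of degree one and Lipschitz on the unit sphere is globally Lipschitz.

**Fact 2.** For a square matrix $U$, as formal power series,
$$\det(I-zU)=\exp\Big(-\sum_{i\ge1}\frac{z^i}{i}\operatorname{tr}U^i\Big).$$

**Fact 3.** In characteristic zero, an irreducible polynomial with a root in a radical extension has a solvable Galois group. If the coefficients are complex rational functions, every permutation of the roots produced by analytic continuation around a loop belongs to the Galois group [15].

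### B. Problem Formulation

Consider the system
$$x(k+1)=f(x(k))+g(x(k))u(k),\qquad x\in\mathbb R^n,$$
where $f$ and $g$ are approximated by linear combinations of $N$ known basis functions in total. The filtering and normalization of [1, Sec. II-B] turn the $P$ recorded samples into regressions
$$Y_h=\Theta^{*T}\bar d_h+\bar\varepsilon_h,\qquad \|\bar d_h\|<1,\quad \|\bar\varepsilon_h\|\le b .$$
Here $\Theta^*\in\mathbb R^{N\times n}$ is unknown, and $b=0$ when the minimum functional approximation error (MFAE) is zero. Put $S=\sum_{h=1}^P\bar d_h\bar d_h^T$.

**Assumption 1.** The stack is fixed, and $S$ belongs to
$$\mathcal S=\{S=S^T:\ \lambda I\preceq S\preceq\Lambda I\}$$
for known constants $0<\lambda<\Lambda$.

**Remark 1.** The learning-rate conditions of [1] also use the extreme eigenvalues of $S$. The bound $\Lambda=P$ is always valid, and Remark 3 removes the need to know $\lambda$.

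A *replay* is one evaluation of the concurrent learning term
$$G(\hat\Theta)=\sum_{h=1}^P\bar d_h(\hat\Theta^T\bar d_h-Y_h)^T=S(\hat\Theta-\Theta^\circ),\tag{1}$$
where $\Theta^\circ$ is the least-squares solution. A replay does not form $S$.

**Definition 2.** A *replay law of type $(s,m)$*, with $s\ge1$, has an auxiliary state $\rho\in\mathbb R^m$ and the form
$$\hat\Theta(k+1)=\hat\Theta(k)+F_k(G_1,\dots,G_s,\rho(k)),\qquad \rho(k+1)=H_k(G_1,\dots,G_s,\rho(k)).\tag{2}$$
Here $G_i=G(\hat\Theta(k)+V_i)$ for fixed offsets $V_i$, with $V_1=0$. The maps $F_k,H_k$ may depend on $N,n,\lambda,\Lambda$, but not on the data. The *error system* has state $X=(\hat\Theta-\Theta^\circ,\rho)$.

The objective is to find all types $(s,m)$ for which one law with locally Lipschitz $F_k,H_k$ makes the error system fixed-time stable for every $S\in\mathcal S$. The Lipschitz requirement excludes storing several real numbers in the digits of one.

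## III. Finite-time Concurrent Learning with One Auxiliary Scalar

The methods treat one column of $\hat\Theta$ at a time. Let $\zeta\in\mathbb R^N$ be the corresponding column of $\hat\Theta-\Theta^\circ$. The law cannot read $\zeta$, but it can add to it, and it observes $r=S\zeta$. We first build a solver with a bounded number of registers, and then simulate those registers with one scalar.

### A. A solver with a bounded number of registers

Let $T\succ0$ be an unknown matrix of order $D$, and let $y\in\mathbb R^D$ be a hidden vector. A *register program* is a fixed list of instructions on real registers $a_1,\dots,a_\kappa$, of three kinds:

- (I1) $a_i\leftarrow$ a rational expression of bounded size in the other registers and constants;
- (I2) $a_i\leftarrow(Ty)_j$;
- (I3) $y_j\leftarrow y_j+a_i$.

**Lemma 1.** There is an absolute constant $\kappa$ such that, for every $D$, a program with $\kappa$ registers and $O(D^5\log 2D)$ instructions ends with $y=0$. This holds for every $T\succ0$, every initial $y$ and all initial register contents, and no denominator vanishes.

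The program reflects $y$ in one coordinate after another and adds up the displacements. It then retraces its path. From such excursions it computes one coordinate of $y$ exactly and removes it. The details are in the Appendix.

### B. Operations on one scalar

A *step* adds a vector to $\zeta$ and assigns a new value to $\rho\in\mathbb R$. Both are computed from the current $(r,\rho)$ and take effect simultaneously. The letter $M$ denotes a large positive design constant, chosen separately for each call of a procedure.

For $u$ of the form $e_i$ or $e_i+e_j$, put $\beta_u=u^TSu>0$. Every entry of $S$ is a linear combination of these numbers. Hence every polynomial in the entries of $S$ is a linear combination of monomials $\mu$ in the $\beta_u$, and all such monomials are positive.

**Multiply by $\beta_u$.** Execute the three steps
$$\zeta\leftarrow\zeta+\rho u;\qquad (\zeta,\rho)\leftarrow(\zeta-\rho u,\ u^Tr);\qquad \rho\leftarrow\rho-u^Tr.\tag{3}$$

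**Divide by $\beta_u$.** Set $\rho\leftarrow\|r\|^2/\rho$, multiply by $\beta_u$, and set $\rho\leftarrow\|r\|^2/\rho$ again.

Repeating these procedures multiplies or divides by a monomial.

**READ$(q)$**, for $q=\sum_l\alpha_l\mu_lt_l$, where $\alpha_l$ is a constant and $t_l$ is an entry of $r$ or $\|r\|$. Set $\rho\leftarrow M\|r\|$. For each $l$, divide by $\mu_l$, add $\alpha_lt_l$ to $\rho$, and multiply by $\mu_l$. Finally subtract $M\|r\|$ from $\rho$.

**MOVE$(w)$**, for $w=\sum_l\alpha_l\mu_le_{j_l}$. Add $M\rho e_1$ to $\zeta$. For each $l$, multiply by $\mu_l$, add $\alpha_l\rho e_{j_l}$ to $\zeta$, and divide by $\mu_l$. Finally subtract $M\rho e_1$ from $\zeta$.

READ leaves $q$ in $\rho$ and restores $\zeta$. MOVE adds $\rho w$ to $\zeta$ and restores $\rho$. The terms containing $M$ keep the divisions away from zero.

### C. Registers inside the replay term

Let $R=\{1,\dots,\min(N,\kappa+2)\}$, $A=S_{RR}$ and $\Delta=\det A>0$. Padding vectors with zeros, define
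$$w_i=\operatorname{adj}(A)e_i\quad(i\in R),\qquad w_j=\Delta e_j-\operatorname{adj}(A)S_{Rj}\quad(j\notin R).\tag{4}$$
These polynomial vectors have bounded degree and a bounded number of terms. They specify calls of MOVE and are never stored.

The entry $\delta=r_1$ will be a positive scale, and $r_2$ will be a spare register. When $N>\kappa+2$, the program of Lemma 1 is run with
$$a_i=r_{i+2}/\delta,\qquad y=\zeta_{R^c}/\delta,\qquad T=S_{R^cR^c}-S_{R^cR}A^{-1}S_{RR^c}.\tag{5}$$

**SET$(i,v)$**, where $i\in R$ and $v$ is a function of $\Delta$ and of the entries $r_l$, $l\in R\setminus\{i\}$, is the sequence
$$\rho\leftarrow M\|r\|;\quad \mathrm{MOVE}(w_i);\quad \mathrm{READ}(\Delta\|r\|);\quad \rho\leftarrow(r_i-v)\|r\|/\rho;\quad \mathrm{MOVE}(-w_i).\tag{6}$$
In the fourth operation, any $\Delta$ inside $v$ is evaluated as $\rho/\|r\|$.

The three instructions are implemented as follows.

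- (I1) For $a_i\leftarrow\phi(a)$, call SET$(i+2,\delta\phi(a))$.
- (I2) With one value of $M$, call SET$(2,0)$, then READ$(\Delta r_j-S_{jR}\operatorname{adj}(A)r_R+M\delta)$, then MOVE$(w_2)$, and then SET$(i+2,(r_2-M\Delta\delta)/\Delta^2)$.
- (I3) With one value of $M$, take first $(t,w)=(r_{i+2}+M\delta,\ w_j)$ and then $(t,w)=(M\delta,\ -w_j)$. Each time, call READ$(\Delta\|r\|)$, set $\rho\leftarrow t\|r\|/\rho$, and call MOVE$(w)$.

### D. The two methods

*FTCL Method 1, of type $(1,1)$.* Perform the following for each column in turn, and repeat periodically.

1. Set $\rho\leftarrow M\|r\|$ and call MOVE$(w_1)$, so that $\delta>0$.
2. If $N>\kappa+2$, run the program of Lemma 1.
3. Call SET$(i,0)$ for $i=|R|,\dots,1$, and set $\rho\leftarrow0$.

Every increment and every new value of $\rho$ above is a quotient $\varphi/\psi$ of homogeneous polynomials in $(r,\rho,\|r\|)$, with $\deg\varphi=\deg\psi+1$. To define the law at all states, replace each quotient by
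$$\frac{\varphi\,\psi}{\max\{\psi^2,\ \epsilon(\rho^2+\|r\|^2)^{\deg\psi}\}},\tag{7}$$
with value zero at the origin. Here $\epsilon>0$ is a small design constant.

*FTCL Method 2, of type $(2,0)$.* Let every column of $V_2$ be $e_1$, so that $G_2-G_1$ supplies $c=Se_1$. Put $\bar c=\max\{c_1,\lambda\}$ and $J=\{2,\dots,N\}$. For each column, evaluate the current step of the one-column Method 1 in dimension $N-1$, with residual $r_J-c_Jr_1/\bar c$ and scalar $r_1$. If that step returns the increment $u$ and the new scalar $\rho^+$, apply
$$\zeta_J\leftarrow\zeta_J+u,\qquad \zeta_1\leftarrow\zeta_1+(\rho^+-r_1-c_J^Tu)/\bar c.\tag{8}$$
For $N=1$, take $u$ empty and $\rho^+=0$.

## IV. Finite-time Convergence Analysis

**Theorem 1.** Let Assumption 1 hold. There is an integer $K=O(nN^5\log 2N)$, independent of $\lambda,\Lambda,P$, such that both methods have period at most $K$. Their maps are locally Lipschitz, and those of Method 1 are globally Lipschitz. Each step takes $O(nN)$ operations besides the replays.

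The design constants can be chosen, depending only on $N,\lambda,\Lambda$, so that for every $S\in\mathcal S$ the error system is fixed-time stable with settling time $2K$. From any initial state at time $k_0$, the following hold for $k\ge k_0+2K$:

1. For zero MFAE, $\hat\Theta(k)=\Theta^*$.
2. For non-zero MFAE, $\hat\Theta(k)=\Theta^\circ$ and $\|\hat\Theta(k)-\Theta^*\|\le b\sqrt{P/\lambda_{\min}(S)}$. The law does not use $b$.
3. If arbitrary perturbations $\omega(i)$ are added to the state updates, then $\|X(k)\|\le C\max_{k-2K\le i<k}\|\omega(i)\|$, where $C$ depends only on $N,n,\lambda,\Lambda$.

**Theorem 2.** Fix $S_0\succ0$.

1. Let $f_0,f_1,\dots$ be almost everywhere differentiable maps of a Euclidean space into itself. For all but countably many $\gamma$, and for almost every $X(0)$, the solution of
$$X(k+1)=X(k)+\gamma f_k(X(k))\tag{9}$$
never reaches zero. The same holds for every almost everywhere differentiable law of type $(1,0)$ on the stacks $S=\gamma S_0$, $\gamma>0$.
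2. Consider a law of type $(1,m)$ whose maps vanish at the origin and are differentiable there. For all but countably many $\gamma>0$, its error system with $S=\gamma S_0$ is not fixed-time stable.
3. Let $N\ge5$, $n=1$ and $\zeta(k+1)=\zeta(k)-\gamma_kS\zeta(k)$. Suppose that each $\gamma_k$ is obtained from the entries of $S$ and $\zeta(0)$, and from a fixed countable set of constants, by finitely many arithmetic operations and extractions of roots. Arbitrary branching and memory are allowed. Then, for almost every $(S,\zeta(0))$, the solution never reaches zero.

Both theorems are proved in the Appendix. Locally Lipschitz maps are differentiable almost everywhere, so the theorems answer the question of Section II.

**Corollary 1.** For all $N,n\ge1$ and $0<\lambda<\Lambda$, a locally Lipschitz, time-varying replay law of type $(s,m)$ that is fixed-time stable for every $S\in\mathcal S$ exists **if and only if $s+m\ge2$**.

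**Remark 2.** For any data sequence that does not depend on the estimate, both laws of [1] have the form (9), including their current-data terms. The first is locally Lipschitz, and the second is smooth outside finitely many hyperplanes. Hence part 1 of Theorems 1 and 2 of [1] cannot hold for an interval of learning rates. The first proof there bounds $\beta+\|S\tilde\Theta\|$ by a constant multiple of $\|S\tilde\Theta\|$. The second replaces a power $2\gamma_1$ of the error by the larger power $1+\gamma_1$. Both steps fail near zero.

**Remark 3.** The rank condition alone is enough for finite-time convergence. In the $j$th period, use Method 1 designed for $\lambda=2^{-j}$ and $\Lambda=P$. The error vanishes by the end of the first period with $2^{-j}\le\lambda_{\min}(S)$, and it stays zero.

**Remark 4.** Current samples enter these methods only by being recorded. Since Theorem 1 holds from every state, the stack may be updated finitely often. The estimate equals $\Theta^\circ$ at most $2K$ steps after the last update.

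**Remark 5.** The laws use the time index modulo their period. Theorem 2 allows arbitrary time dependence, so a clock cannot replace the scalar. Exact termination assumes exact arithmetic. The constants $M$, $1/\epsilon$ and $C$ are not estimated here and may be very large.

## V. Illustrative Examples

The following examples are computed exactly.

*Example 1: The role of the scalar.* Let $N=n=P=1$, $S=1/2$ and $b=0$. Take the first law of [1] with unit weights, $\beta=1$ and $\gamma=1/10$. Its learning-rate condition, $\gamma<1/4$, holds. With current regressor $\bar d(k)$, the error obeys
$$\zeta(k+1)=\Big[1-\frac{\bar d(k)^2}{10}-\frac1{20}\Big(1+\frac1{1+|\zeta(k)|/2}\Big)\Big]\zeta(k).$$
The bracket lies between $0.8$ and $0.95$, so a non-zero error never vanishes.

With one scalar, set $\rho\leftarrow r$ and apply (3), which gives $\rho=Sr$. The step $\zeta\leftarrow\zeta-r^2/\rho$ then gives $\zeta=0$.

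*Example 2: The solver of Lemma 1.* In the notation of the Appendix, take
$$T=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad U=\begin{bmatrix}-1&-1\\1&0\end{bmatrix},\qquad y=(1,0)^T.$$
Then $\operatorname{tr}U=\operatorname{tr}U^2=-1$, so $E(z)\equiv1+z+z^2$ modulo $z^3$. The observed displacements give
$$W(z)=(2,-1)^T+z(-1,2)^T+z^2(-1,-1)^T.$$
Thus $E(z)W(z)\equiv(2,-1)^T+z(1,1)^T$. Formula (11) returns $(3,0)^T/3=y$.

## VI. Conclusion

For time-varying, locally Lipschitz replay laws on a fixed stack with known eigenvalue bounds, fixed-time convergence is impossible with one replay and no auxiliary state. One scalar, or one more replay, makes it possible in every dimension with a polynomial settling time. Two questions remain open here. The exponent five is not known to be optimal. It is also not decided whether a continuous, time-invariant law with a bounded number of scalars and replays can be fixed-time stable.

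## Appendix: Proofs of Lemma 1 and Theorems 1 and 2

### Proof of Lemma 1

Every register is initialized before use. A spare register allows an assignment to depend on the old value of its target.

*Step 1: Reversible sweeps.* Read $(Ty)_j$, add $1$ to $y_j$, read again, and subtract $1$ from $y_j$. This gives $T_{jj}>0$ and restores $y$. Hence a bounded number of instructions applies
$$Q_j:\quad y\mapsto y-2e_j(Ty)_j/T_{jj}$$
and records the increment of $y_j$.

The map $Q_j$ reverses the sign of $(Ty)_j$, so $Q_j^2=I$. The sweep $U=Q_D\cdots Q_1$ and its inverse $Q_1\cdots Q_D$ each take $O(D)$ instructions.

A sweep changes each coordinate once. If $Uy=y$, all its increments are therefore zero, so $Ty=0$ and $y=0$. Thus
$$\det(I-U)\ne0.$$

*Step 2: Displacements and traces.* For constants $\alpha_1,\dots,\alpha_L$, put
$$\mathcal D_j(y)=\sum_{i=1}^L\alpha_i(U^iy-y)_j.$$
Run $L$ sweeps, keeping the total increment of $y_j$ in one register and the weighted sum in another. Then run $L$ inverse sweeps. This computes $\mathcal D_j(y)$ in $O(LD)$ instructions and restores $y$. Moreover,
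$$\sum_{i=1}^L\alpha_i\operatorname{tr}U^i=\sum_{j=1}^D\big[\mathcal D_j(y+e_j)-\mathcal D_j(y)\big]+D\sum_{i=1}^L\alpha_i .\tag{10}$$
So the left side can be computed in $O(LD^2)$ instructions with a bounded number of registers, again restoring $y$.

*Step 3: An exact formula for $y$.* For $0\le l\le\lfloor\log_2D\rfloor$, define
$$\tau_l(z)=\sum_{i=2^l}^{2^{l+1}-1}\frac{z^i}{i}\operatorname{tr}U^i,$$
and put
$$E(z)=\prod_l\ \sum_{j=0}^{\lfloor D/2^l\rfloor}\frac{(-\tau_l(z))^j}{j!},\qquad W(z)=\sum_{i=0}^Dz^i(U^i-U^{i+1})y.$$
The series $\tau_l$ is divisible by $z^{2^l}$, so every term omitted from its exponential is divisible by $z^{D+1}$. Also, $W(z)$ is a truncation of $(I-zU)^{-1}(I-U)y$. By Fact 2, modulo $z^{D+1}$,
$$E(z)\equiv\det(I-zU),\qquad E(z)W(z)\equiv\operatorname{adj}(I-zU)(I-U)y.$$
Both right sides are polynomials of degree at most $D$.

Let $\mathcal L$ denote the sum of the coefficients of $z^0,\dots,z^D$. Evaluating the right sides at $z=1$ gives $\mathcal L[E]=\det(I-U)$ and $\mathcal L[EW]=\det(I-U)\,y$. Therefore
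$$y_j=\mathcal L[EW_j]/\mathcal L[E].\tag{11}$$

*Step 4: Evaluation without storing coefficients.* Each factor of $E$ has degree below $2D$. Hence $E$ and $EW_j$ have degree below an integer $B=O(D\log 2D)$ that depends only on $D$. By Lagrange interpolation there are rational weights $\pi_\nu$, depending only on $D$, such that
$$\mathcal L[q]=\sum_{\nu=1}^B\pi_\nu\,q(\nu/B)\qquad\text{whenever }\deg q<B.$$

Fix a node $z=\nu/B$. By (10), $\tau_l(z)$ takes $O(2^lD^2)$ instructions. Its truncated exponential takes $O(D)$ more by Horner's rule. Keeping a running product gives $E(z)$ in $O(D^3)$ instructions. The value $W_j(z)$ has the form $\mathcal D_j(y)$ with $L=D+1$.

Two more registers accumulate the numerator and denominator of (11) over the nodes. Thus $y_j$ is computed in $O(D^4\log 2D)$ instructions, with $y$ restored. One instruction (I3) then makes $y_j$ zero and leaves the other coordinates unchanged.

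Repeat this for $j=1,\dots,D$. The subroutines are nested to a bounded depth, so the number of registers is bounded. The only non-constant divisors are $T_{jj}$ and $\det(I-U)$. ∎

### Proof of Theorem 1

First consider Method 1 on one column, without the replacement (7). Call a run *nominal* if it starts at the first step with $S\in\mathcal S$ and $\|\zeta\|=1$. The first step overwrites $\rho$ and does not move $\zeta$. Nominal runs are therefore parametrized by a compact set.

We choose the constants $M$ in their order of occurrence. As long as no denominator has vanished, the state at each point of the program is a continuous function on this compact set. In every inequality required below, $M$ multiplies a positive continuous quantity. Hence one sufficiently large value of $M$ works for all nominal runs.

*Step 1: The scalar operations.* Suppose (3) starts from $(\zeta_0,\rho_0)$. Its second step restores $\zeta_0$ and stores $u^TS\zeta_0+\beta_u\rho_0$. Its third step leaves $\beta_u\rho_0$. Consequently, division leaves $(\zeta_0,\rho_0/\beta_u)$, provided $\zeta_0\ne0$ and $\rho_0\ne0$.

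For READ, suppose $\zeta\ne0$, and choose $M$ so that
$$M\|r\|>\sum_l|\alpha_l\mu_lt_l|.$$
The $l$th stage adds $\alpha_l\mu_lt_l$ to $\rho$ and restores $\zeta$. The scalar is positive at every division, and its final value is $q$.

For MOVE, suppose $\rho>0$, and choose $M$ so that
$$M\rho>\|\zeta\|+\rho\sum_l|\alpha_l|\mu_l .$$
The $l$th stage adds $\alpha_l\mu_l\rho e_{j_l}$ to $\zeta$ and restores $\rho$. At every division, $\zeta_1>0$ and $\rho>0$. The net effect is $\zeta\leftarrow\zeta+\rho w$.

*Step 2: The registers.* Since $A$ is invertible, $\zeta\mapsto(r_R,\zeta_{R^c})$ is a linear bijection. By (4):

- for $i\in R$, adding $\rho w_i$ increases $r_i$ by $\Delta\rho$ and fixes the other coordinates of $(r_R,\zeta_{R^c})$;
- for $j\notin R$, adding $\rho w_j$ increases $\zeta_j$ by $\Delta\rho$ and fixes the other coordinates.

In stage 1 of the method, $\zeta\ne0$, and we choose $M$ so that $\delta=r_1>0$ afterwards. Between calls of READ and MOVE, $\delta$ then keeps this value until the final SET$(1,0)$. In particular, $\zeta\ne0$ at those times.

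In (6), choose $M$ so that $r_i>v$ after the first MOVE. This MOVE does not change $v$. The error is still non-zero, because $r_1>0$; this is also true for SET$(1,0)$. The fourth operation gives $\rho=(r_i-v)/\Delta>0$. The last MOVE gives $r_i=v$. This verifies SET, and hence (I1).

For (I2), block elimination gives
$$\Delta r_j-S_{jR}\operatorname{adj}(A)r_R=\Delta\delta\,(Ty)_j.$$
Choose $M$ so that the value read is positive. After MOVE$(w_2)$,
$$r_2=\Delta^2\delta\,(Ty)_j+M\Delta\delta .$$
The final SET therefore gives $a_i=(Ty)_j$.

For (I3), choose $M$ so that $r_{i+2}+M\delta>0$. Both moves then have $\rho=t/\Delta>0$. Together they add $r_{i+2}$ to $\zeta_j$, that is, they add $a_i$ to $y_j$.

The Schur complement $T$ in (5) is positive definite. By Lemma 1, stage 2 ends with $\zeta_{R^c}=0$, and none of its denominators vanishes. Stage 3 gives $r_R=0$ and $\rho=0$. Hence every nominal run ends at $(\zeta,\rho)=(0,0)$.

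The size of $R$ is bounded, so each instruction takes a bounded number of steps. One column thus takes $O(N^5\log 2N)$ steps, independently of the design constants. Each step evaluates $\|r\|$ and expressions of bounded size.

*Step 3: Extension to all states.* Each denominator $\psi$ can be taken to be a product of powers of $\rho$, $\|r\|$, $\delta$ and a homogenized denominator of the register program. We have shown that the factors occurring in it are non-zero on nominal runs. By compactness, (7) equals $\varphi/\psi$ on all nominal runs when $\epsilon$ is small enough.

The function (7) is positively homogeneous of degree one. On the unit sphere it is a quotient of Lipschitz functions with denominator at least $\epsilon$. By Fact 1 it is globally Lipschitz.

By homogeneity, a run that starts at the first step with any $\zeta\ne0$ ends at the origin. If $\zeta=0$, the first step sets $\rho=0$, and the state stays at the origin. The steps for one column do not move the other columns. Hence every complete period ends with $X=0$.

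Any $2K$ consecutive steps contain a complete period. The closed-loop maps fix the origin and have a common Lipschitz constant $L_0\ge1$ on $\mathcal S$. Definition 1 therefore holds with $C=L_0^{2K}$.

*Step 4: Method 2.* Under Assumption 1, $\bar c=S_{11}$. Then
$$r_J-c_Jr_1/\bar c=S'\zeta_J,$$
where $S'$ is the Schur complement of $S_{11}$. Its inverse is a principal submatrix of $S^{-1}$, so $\lambda I\preceq S'\preceq\Lambda I$.

The update (8) makes the next value of $r_1$ equal to $\rho^+$. Thus $(\zeta_J,r_1)$ follows the error system of Method 1 for $S'$. The change of variables $\zeta\mapsto(\zeta_J,r_1)$ and its inverse are uniformly bounded on $\mathcal S$. Fixed-time stability and a uniform closed-loop Lipschitz bound follow. The law is locally Lipschitz because $\bar c\ge\lambda$.

*Step 5: The three conclusions.* Let $\mathcal M=[\bar d_1,\dots,\bar d_P]$, and let $\mathcal E$ have rows $\bar\varepsilon_h^T$. Then
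$$\Theta^\circ-\Theta^*=S^{-1}\mathcal M\mathcal E,\qquad \|S^{-1}\mathcal M\|=\lambda_{\min}(S)^{-1/2},\qquad \|\mathcal E\|\le b\sqrt P .$$
This proves parts 1 and 2.

For part 3, compare the perturbed solution with the unperturbed solution that has the same state at time $k-2K$. The latter vanishes at time $k$. With $L_0$ the closed-loop Lipschitz constant of the method,
$$\|X(k)\|\le\sum_{i=k-2K}^{k-1}L_0^{\,k-1-i}\|\omega(i)\|.\qquad\blacksquare$$

### Proof of Theorem 2

*Part 1.* Let $Z_{k,\gamma}$ be the set where $f_k$ is differentiable and $\det(I+\gamma f_k')=0$. At a fixed point, this determinant is a polynomial in $\gamma$ with constant term one. Each point therefore lies in a bounded number of the sets $Z_{k,\gamma}$ for given $k$.

It follows that the measures of these sets inside any ball have a finite sum over $\gamma$. So only countably many of them have positive measure. Exclude the corresponding values of $\gamma$ for all $k$.

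For each remaining $\gamma$, the map $\Phi_k=\mathrm{id}+\gamma f_k$ has an invertible derivative almost everywhere. Every point with this property belongs, for some integer $j$, to
$$\Omega_j=\{X:\ \|\Phi_k(X')-\Phi_k(X)\|\ge\|X'-X\|/j\ \text{ whenever }\|X'-X\|\le1/j\}.$$
Split $\Omega_j$ into countably many pieces of diameter at most $1/j$. On each piece, $\Phi_k$ is injective and has a Lipschitz inverse. Hence preimages of null sets under $\Phi_k$ are null.

By induction, the initial states that reach zero at a given time form a null set. The union over all times is also null.

For a law of type $(1,0)$ with $S=\gamma S_0$, the variable $X=\gamma(\hat\Theta-\Theta^\circ)$ obeys (9) with $f_k(X)=F_k(S_0X)$. This proves the second assertion. Taking $S_0$ in the interior of $\mathcal S$ gives the necessity in Corollary 1.

*Part 2.* Fix $K$. By the chain rule, the derivative at the origin of the parameter error at time $K$, with respect to the initial parameter error, is a matrix polynomial in $\gamma$.

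At $\gamma=0$ the replay term vanishes, so the increments do not depend on the initial parameter error. The polynomial therefore equals the identity at $\gamma=0$, and it vanishes for only finitely many $\gamma$. Settling by time $K$ requires it to vanish. Taking the union over $K$ proves the claim.

*Part 3.* Let $\mathbb F$ be the countable field generated by the constants. For almost every $(S,\zeta(0))$, the independent entries are algebraically independent over $\mathbb F$. In particular, $\zeta(0)\ne0$. If
$$\prod_{k<K}(I-\gamma_kS)\,\zeta(0)=0,$$
then some factor is singular, and $1/\gamma_k$ is an eigenvalue of $S$. That eigenvalue lies in a radical extension of $\mathbb F(S,\zeta(0))$.

We show that the characteristic polynomial has the full symmetric group as its Galois group over this field. Start from $\operatorname{diag}(1,\dots,N)$, and give the entries $(j,j+1)$ and $(j+1,j)$ a complex value $t$. Two eigenvalues become
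$$j+\tfrac12\pm\sqrt{\tfrac14+t^2},$$
and the others stay fixed. Move $t$ along the imaginary axis from $0$ to a point close to $\sqrt{-1}/2$, circle $\sqrt{-1}/2$ once, and return. The eigenvalues remain distinct, and these two are exchanged.

By Fact 3, the Galois group over the complex rational function field contains all adjacent transpositions. It is therefore the full symmetric group, and so is the group over $\mathbb F(S,\zeta(0))$. In particular the polynomial is irreducible. For $N\ge5$ this group is not solvable, which contradicts Fact 3. ∎

## References

[1] F. Tatari, C. Panayiotou, and M. Polycarpou, "Nonlinear discrete-time system identification without persistence of excitation: Finite-time concurrent learning methods," arXiv:2112.07765, 2021.

[2] G. Chowdhary and E. Johnson, "Concurrent learning for convergence in adaptive control without persistency of excitation," in *Proc. IEEE Conf. Decis. Control*, 2010, pp. 3674–3679.

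[3] O. Djaneye-Boundjou, "Discrete-time concurrent learning for system identification and applications: Leveraging memory usage for good learning," Ph.D. dissertation, Univ. of Dayton, 2017.

[4] V. Adetola and M. Guay, "Finite-time parameter estimation in adaptive control of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 53, no. 3, pp. 807–811, 2008.

[5] A. Saoud, R. S. Johnson, and R. G. Sanfelice, "Robust hybrid finite-time parameter estimation without persistence of excitation," arXiv:2603.02534, 2026.

[6] M. R. Hestenes and E. Stiefel, "Methods of conjugate gradients for solving linear systems," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.

[7] Y. Yuan, "A new stepsize for the steepest descent method," *J. Comput. Math.*, vol. 24, 2006.

[8] Y. Xie, J.-P. Liu, C. Sun, and Y. Yuan, "New gradient methods with 3-dimensional quadratic termination," arXiv:2602.13141, 2026.

[9] M. Ben-Or and R. Cleve, "Computing algebraic formulas using a constant number of registers," *SIAM J. Comput.*, vol. 21, 1992.

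[10] L. Csanky, "Fast parallel matrix inversion algorithms," *SIAM J. Comput.*, vol. 5, 1976.

[11] H. Buhrman, R. Cleve, M. Koucký, B. Loff, and F. Speelman, "Computing with a full memory: Catalytic space," in *Proc. ACM Symp. Theory Comput.*, 2014.

[12] A. Shpilka and A. Wigderson, "Depth-3 arithmetic circuits over fields of characteristic zero," *Comput. Complexity*, vol. 10, 2001.

[13] S. Cabay and L. W. Jackson, "A polynomial extrapolation method for finding limits and antilimits of vector sequences," *SIAM J. Numer. Anal.*, vol. 13, 1976.

[14] S. Steinerberger, "Surrounding the solution of a linear system of equations from all sides," *Quart. Appl. Math.*, vol. 79, 2021.

[15] J. Harris, "Galois groups of enumerative problems," *Duke Math. J.*, vol. 46, 1979.
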